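# Cube-Root Limits to Aggregate Efficiency in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a large population estimate the distribution of play from $n$ sampled actions, using an inference procedure that does not depend on the costs. We ask how close to Nash equilibrium their aggregate behavior must be, in the worst case over equilibria and over continuous nondecreasing congestion costs. With three or more actions and any smooth positive type density on a cube, the best guarantee under independent sampling is of order $n^{-1/3}$. Attaining it requires deliberately imprecise beliefs: under maximum likelihood or a Dirichlet posterior, the worst-case gap does not vanish. For point estimators, no information structure closes the gap. With two actions and uniform types, inference matters far less. If pairwise correlations are at most $\rho$ and $v=\rho+(1-\rho)/n\to0$, the worst-case gap is asymptotic to $(4v/27)^{1/3}$ under maximum likelihood and to three quarters of this under the best procedure.

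## 1. Introduction

A health commissioner offers a vaccine at a free clinic and, for a fee, at pharmacies. Residents judge how crowded the clinic is from the choices of people they hear about. The commissioner can improve the information that reaches them, or she can change how they reason about it. She does not know at what load the clinic becomes congested, so she wants a policy that works for every congestion cost. How much can each policy guarantee?

Mudekereza (2025) argues for the first policy. His aggregate efficiency benchmark has two steps. Generic correlation structures produce samples that resemble independent ones, and informative samples lead to Nash equilibrium (NE) as the sample size $n$ grows. He extends the first step to many actions. The second, his Proposition 4, concerns a fixed two-action game and gives no rate. We determine how far the second step can be strengthened. Our yardstick is the *distortion*: the largest distance between a sampling equilibrium and NE, over all congestion costs.

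Our main result, Theorem 1, concerns games with at least three actions and a smooth positive type density on a cube. Even with independent signals, every inference procedure has distortion at least of order $n^{-1/3}$. Procedures whose beliefs have the usual precision $n^{-1/2}$ do much worse, since their distortion stays above a positive constant. For point estimators this failure occurs under every information structure. A simple procedure with deliberately diffuse beliefs attains the rate $n^{-1/3}$, and it needs only pairwise independence.

Theorem 2 treats two actions with uniform types and finds the sharp constants. Here information matters more than inference. Pairwise correlations of 1% can move 11% of the population. When correlations are small and samples are large, the best correction of individual inference removes one quarter of the worst-case distortion. Table 1 collects the results.

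**Table 1: Distortion with uniform types, as $v=\rho+(1-\rho)/n\to0$**

| Inference | Signals | Two actions | Three or more actions |
|---|---|---|---|
| Maximum likelihood | Independent | $\sim\frac12\sqrt{\log n/n}$ | order $1$ |
| Maximum likelihood | Worst case, correlations $\le\rho$ | $\sim(4v/27)^{1/3}$ | order $1$ |
| Best procedure | Independent | $\sim\frac12\sqrt{\log n/n}$ | order $n^{-1/3}$ |
| Best procedure | Worst case, correlations $\le\rho$ | $\sim(v/16)^{1/3}$ | order $v^{1/3}$ |

The difference between the columns comes from rationing. Near capacity, residents disagree about whether the clinic is overloaded, so sampling noise decides who attends. With two actions, the aggregate records only how many attend. With three, it also records what the others do, and that depends on who they are. Aggregate efficiency then requires beliefs that are both accurate and similar across agents. These requirements conflict, and the best compromise has error $n^{-1/3}$.

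*— Related literature:* Sampling equilibria go back to Osborne and Rubinstein (2003). Salant and Cherry (2020) introduce general inference procedures, Sawa and Wu (2023) add dynamics, and Mudekereza (2025) allows correlated samples. Salant and Cherry and Mudekereza obtain convergence to NE for a fixed game. Osawa (2026) gives a large-sample expansion under logit choice with smooth payoffs. His variance premium is the second-order effect that we use in Lemma 3. We are not aware of earlier bounds that are minimax over inference procedures.

Several ingredients come from elsewhere. The distinction between efficient and random rationing is classical (see Davidson and Deneckere, 1986). Impagliazzo, Lei, Pitassi and Sorrell (2022) prove a conflict between accuracy and agreement for reproducible learning, and Lemma 4 is a Cramér–Rao version of it. Our optimal procedure uses randomized smoothing (see Duchi, Bartlett and Wainwright, 2012). Miller and Dunson (2019) recommend diffuse posteriors as protection against misspecification, whereas ours are needed under a correct model. For two actions, we use Le Cam's two-point method with a discretized form of the extremal pair in Nishiyama (2022), and we build beliefs from tests in the spirit of Huber (1968).

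*— Organization:* Section 2 describes the framework. Sections 3 and 4 treat many actions and two actions. Section 5 extends the lower bound to agents who know the costs, and concludes. Proofs are in Appendix A.

## 2. Framework

### 2.1 Setup and Preliminaries

We use the games of strategic substitutes in Mudekereza (2025, Section 2.1 and Online Appendix B.I). A unit mass of agents chooses from $\mathcal A=\{0,1,\dots,m\}$. Let $\Delta$ be the simplex of action shares and $d(\theta,\theta')=\frac12\sum_a|\theta_a-\theta'_a|$.

Action $0$ pays zero. Action $a\ge1$ pays $\xi_a-c_a(\theta_a)$, where $c_a:[0,1]\to[0,1]$ is continuous and nondecreasing. We call $c=(c_1,\dots,c_m)$ a *game* and write $c(\theta)=(c_a(\theta_a))_{a\ge1}$.

The type $\xi$ has an absolutely continuous distribution $\upsilon$ on $[\underline\xi,1]^m$, where $-1\le\underline\xi\le0$. We call $\upsilon$ *smooth* if its density is positive and infinitely differentiable on this closed cube. *Uniform types* means the uniform distribution on $[0,1]^m$.

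For $\pi\in[0,1]^m$, the *demand* $D(\pi)\in\Delta$ is the distribution of optimal actions when everyone perceives the costs $\pi$. An NE solves $\theta^*=D(c(\theta^*))$. It exists and is unique by Lemma 1.

### 2.2 Sampling Process

Each agent observes a sample $x\in\mathcal A^n$, independently of her type. Let $z\in\Delta$ be its vector of frequencies. An *information structure* $p$ assigns to each $\theta$, continuously, a law $p_\theta$ of $x$ under which every $x_i$ has distribution $\theta$. Independent sampling is denoted $p^0$. The source's leading harmful structure, denoted $p^\rho$, shows $n$ copies of a single draw with probability $\rho$ and independent draws otherwise.

For $\rho\in[0,1]$, let $\mathcal P_{n,\rho}$ contain the structures with
$$\operatorname{Cov}_\theta(\mathbf 1_{x_i=a},\mathbf 1_{x_j=a})\le\rho\,\theta_a(1-\theta_a)\quad\text{for all }\theta,\ a,\ i\ne j.$$
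Every such structure satisfies
$$\operatorname{Var}_\theta(z_a)\le v\,\theta_a(1-\theta_a),\qquad v:=\rho+\frac{1-\rho}{n}\in\Big[\frac1n,1\Big].\tag{1}$$

### 2.3 Statistical Inference

An *inference procedure* $G$ maps each sample $x$ to a belief $G_x$ over $\hat\theta\in\Delta$. It may use the whole sample and may be tailored to $n$, $\upsilon$ and $p$. It may not depend on $c$. An agent who observes $x$ perceives the costs
$$C_a(x)=\int c_a(\hat\theta_a)\,dG_x(\hat\theta).$$

A *point estimator* is a procedure whose beliefs are point masses. Maximum likelihood (MLE) puts the mass at $z$. We measure the *imprecision* of a procedure under independent sampling by
$$b(G)=\sup_\theta\ \mathbb E_{p^0_\theta}\int|\hat\theta_1-\theta_1|\,dG_x(\hat\theta).$$
MLE and the posterior from any fixed Dirichlet prior have $b=O(n^{-1/2})$.

**Definition 1 (Diffuse inference).** For $h\in(0,1]$, the belief $G^h_x$ is the law of $(1-h)z+hU$, where $U$ is uniform on $\Delta$.

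### 2.4 Equilibrium Concept

Following the source, a *CoSESI* (correlated sampling equilibrium with statistical inference) is a solution of
$$\theta=\mathbb E_\theta\,D(C(x)).$$
One exists by Brouwer's theorem.

**Definition 2 (Distortion).** For a fixed type distribution,
$$R(G,p)=\sup\big\{d(\theta,\theta^*):\ c\text{ is a game with CoSESI }\theta\text{ and NE }\theta^*\big\}.$$

## 3. Three or More Actions

### 3.1 Example

Let action $1$ be the clinic, action $2$ the pharmacy, and action $0$ remaining unvaccinated. Half of the residents have types near $(3/4,0)$ and half have types near $(1/2,3/4)$. Let $n$ be odd and $c_2\equiv1/2$. Let $c_1$ rise linearly from $0$ at load $\frac12-\frac1{2n}$ to $1$ at load $\frac12+\frac1{2n}$.

In NE the clinic costs $1/2$. The first group attends it and the second goes to the pharmacy, so $\theta^*=(0,\frac12,\frac12)$.

Under MLE every resident perceives a clinic cost of $0$ or $1$. At cost $0$ both groups attend. At cost $1$ the first group stays home and the second goes to the pharmacy. Hence $\theta_0=\theta_2$ and $d(\theta,\theta^*)\ge1/4$, whatever the information structure. With independent signals the equilibrium is $(\frac14,\frac12,\frac14)$. The clinic's load is exactly right, yet a quarter of the population goes unvaccinated.

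### 3.2 Main Result: The Optimal Guarantee

**Theorem 1.** *Let $m\ge2$ and let $\upsilon$ be smooth. There are constants $k,K>0$, depending only on $m$ and $\upsilon$, such that the following hold for all $n\ge1$.*

1. *Every inference procedure $G$ satisfies*
$$R(G,p^0)\ \ge\ k\max\Big\{n^{-1/3},\ \frac1{n\,b(G)^2}\Big\}.$$
2. *For every $\rho$ and every $p\in\mathcal P_{n,\rho}$, diffuse inference with $h=v^{1/3}$ satisfies $R(G^h,p)\le Kv^{1/3}$. In particular, $\inf_GR(G,p^0)$ is of order $n^{-1/3}$.*
3. *For every point estimator there is a game in which every CoSESI, under every information structure, is at distance at least $k$ from NE.*

*Moreover, given one point estimator for each $n$ and any positive sequence $\varepsilon_n\to0$, there is a single game in which the distance in part 3 is at least $\varepsilon_n$ for all large $n$.*

#### 3.2.1 Discussion

By part 1, a Bayesian with a Dirichlet prior has distortion bounded away from zero, although she is right that her signals are independent. Any procedure that attains the optimal rate has imprecision at least of order $n^{-1/3}$. Agents must therefore be as uncertain as if they had seen only about $n^{2/3}$ signals.

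The theorem is consistent with convergence in each fixed game. Under MLE, Lemmas 1 and 2 bound $d(\theta,\theta^*)$ by a constant times $\mathbb E_\theta\|c(z)-c(\theta)\|_1$. With independent signals this tends to zero, and it is $O(L/\sqrt n)$ for $L$-Lipschitz costs. The lower bounds come from steep costs, such as those near a capacity limit. The last sentence of the theorem shows that convergence can be arbitrarily slow even in one game.

Distortion is defined by the worst equilibrium, but selection plays no role for the standard procedures. If each $C_a$ is a nondecreasing function of $z_a$ alone, the equilibrium under $p^0$ is unique (Lemma 1). This covers MLE, Dirichlet posteriors and $G^h$.

#### 3.2.2 Proof Sketch of Theorem 1

The main step shows that small distortion forces agents to agree. For continuous nondecreasing $f:[0,1]\to[0,1]$, let $\varphi_f(x)=\int f(\hat\theta_1)\,dG_x(\hat\theta)$.

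**Proposition 1 (Agreement).** *Let $m\ge2$ and let $\upsilon$ be smooth. There are $\theta^0\in\Delta$ and $r,B>0$, depending only on $m$ and $\upsilon$, such that every $\theta\in\Delta$ with $d(\theta,\theta^0)\le r$ is interior and has the following property. For all $n$, $G$, $p$ and $f$, there is $s^*\in[0,1]$ with*
$$|s^*-\theta_1|\le R(G,p)\qquad\text{and}\qquad\mathbb E_\theta\big(\varphi_f-f(s^*)\big)^2\le B\,R(G,p).$$

Write $\delta=R(G,p^0)$ and let $f$ be nearly a step. The mean of $\varphi_f$ must climb from about $0$ to about $1$ as $\theta_1$ crosses a window of width of order $\delta$. The Cramér–Rao inequality then forces its variance to be at least of order $1/(n\delta^2)$ somewhere in the window. Proposition 1 bounds the same variance by $B\delta$. Thus $\delta^3$ is at least of order $1/n$.

Diffuse inference matches this bound. It blurs costs on the scale $h$ and leaves disagreement of order $v/h^2$. The two errors balance at $h=v^{1/3}$.

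## 4. Two Actions

Let $m=1$ with uniform types, which is the source's baseline game of strategic substitutes. We identify $\theta$ and $z$ with the shares of action $1$.

For $s\in(0,1)$, let $T_s$ be the distribution function of the triangular law on $[0,1]$ with mode $s$:
$$T_s(u)=\frac{u^2}{s}\ \text{ on }[0,s],\qquad T_s(u)=1-\frac{(1-u)^2}{1-s}\ \text{ on }[s,1].$$
With $h=(v/16)^{1/3}$, define *triangular inference* by
$$G^{\rm tri}_x\big((s,1]\big)=T_s\Big(\frac{z-s+h}{2h}\Big),\qquad0<s<1.\tag{2}$$
The function $T_s(u)$ is continuous, nondecreasing in $u$ and nonincreasing in $s$. So (2) defines a belief on $[0,1]$, possibly with atoms at the endpoints.

**Theorem 2.** *Let $m=1$ and let types be uniform.*

1. *For all $n$, $\rho$ and $p\in\mathcal P_{n,\rho}$,*
$$R(\mathrm{MLE},p)\le(4v/27)^{1/3},\qquad R(G^{\rm tri},p)\le(v/16)^{1/3}.$$
2. *As $v\to0$, there are exchangeable structures $p$ and $p'$, with all pairwise correlations equal to $\rho$, such that*
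$$R(\mathrm{MLE},p)\ge(1-o(1))(4v/27)^{1/3},\qquad\inf_GR(G,p')\ge(1-o(1))(v/16)^{1/3}.$$
3. *As $n\to\infty$, both $R(\mathrm{MLE},p^0)$ and $\inf_GR(G,p^0)$ equal $(1+o(1))\frac12\sqrt{\log n/n}$.*

The two bounds in part 1 are in the ratio $(27/64)^{1/3}=3/4$. In part 2 the procedure is chosen after $p'$, whereas $G^{\rm tri}$ uses only $n$ and $\rho$. To first order, exact knowledge of the correlation structure is therefore worth no more in the worst case than knowledge of the bound $\rho$.

The structure $p^\rho$ is far from the most harmful one with its correlation matrix. For $\rho=0.01$ and $n\to\infty$, MLE has distortion at most $0.01+o(1)$ under $p^\rho$. Under another structure with the same pairwise correlations, its distortion is at least $0.11$. Both figures are verified after the proof.

The lower bound carries over to more actions, which completes Table 1.

**Corollary 1.** *Let $m\ge2$ and let types be uniform. As $v\to0$, both $\sup_p\inf_GR(G,p)$ and $\inf_G\sup_pR(G,p)$, with $p$ ranging over $\mathcal P_{n,\rho}$, are of order $v^{1/3}$.*

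## 5. Extensions and Concluding Remarks

### 5.1 Agents Who Know the Costs

An agent who knew both $c$ and $\upsilon$ could compute the NE without sampling, so any lower bound must withhold something. Theorem 1 requires inference not to depend on $c$. We now let agents use $c$ freely and withhold $\upsilon$.

A *decision rule* is a measurable map from an agent's type and sample to a lottery over her actions that are not strictly dominated. It need not come from any belief. A *steady state* is a $\theta$ that is reproduced when all agents sample from $p^0_\theta$ and follow the rule.

**Theorem 3.** *Let $m=2$. There are constants $k',K'>0$, a family $\mathcal V$ of type distributions with uniformly bounded densities, and a game $c^n$ for each $n$, with the following properties.*

1. *For every decision rule in $c^n$, some $\upsilon\in\mathcal V$ has a steady state at distance at least $k'n^{-1/3}$ from its NE.*
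2. *If agents in $c^n$ best respond to $G^h$ with $h=n^{-1/3}$, then for every $\upsilon\in\mathcal V$ every steady state is within $K'n^{-1/3}$ of NE.*

Part 1 covers fully rational agents who hold a prior on $\mathcal V$ and reason about the equilibrium.

### 5.2 Conclusion

Judged by worst-case distortion, the case for regulating information is strong with two actions. With three or more, regulation cannot help agents who rely on point estimates, and independent signals do not suffice for agents with root-$n$ precise beliefs. Once beliefs are suitably diffuse, pairwise independence achieves the same order as full independence. We have not determined the sharp constant in Theorem 1 or its dependence on the number of actions.

## Appendix A: Proofs for the Main Text

For $S\subseteq\mathcal A$, write $\theta(S)=\sum_{a\in S}\theta_a$. We use $e_a$ for unit vectors and set $\pi_0=0$. Note that $|\theta_a-\theta'_a|\le d(\theta,\theta')\le\sum_{j\ge1}|\theta_j-\theta'_j|$.

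### Properties of Demand

The first lemma collects standard consequences of gross substitutability (compare Crandall and Tartar, 1980).

**Lemma 1.** *Let $\upsilon$ be absolutely continuous.*

*(a) If $\pi_a\ge\pi'_a$ for $a\in S$ and $\pi_a\le\pi'_a$ for $a\notin S$, then $D(\pi)(S)\le D(\pi')(S)$.*

*(b) Every game has a unique NE $\theta^*$, and for all $s\in[0,1]^m$,*
$$\sum_{a\ge1}|s_a-\theta^*_a|\le\sum_{a\ge1}|s_a-D_a(c(s))|.$$

*(c) If each $C_a$ is a nondecreasing function of $z_a$, the CoSESI under $p^0$ is unique.*

*Proof.* (a) Ties have measure zero. If a type's unique optimal action at $\pi$ lies in $S$, then at $\pi'$ that action still beats every action outside $S$.

(b) Demand is continuous, so Brouwer's theorem gives an NE $\theta^*$. Let $S=\{a\ge1:s_a>\theta^*_a\}$ and $S'=\{1,\dots,m\}\setminus S$. By (a), $D(c(s))(S)\le\theta^*(S)$ and $D(c(s))(S')\ge\theta^*(S')$. Hence
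$$\sum_{a\ge1}|s_a-\theta^*_a|\le\sum_{a\in S}\big(s_a-D_a(c(s))\big)+\sum_{a\in S'}\big(D_a(c(s))-s_a\big),$$
which gives the inequality. Applying it to a second NE gives uniqueness.

(c) Suppose $\theta\ne\theta'$ are equilibria, and let $S=\{a\in\mathcal A:\theta_a>\theta'_a\}$. Couple the two samples signal by signal, so that $x_i\ne x_i'$ only if $x_i\in S$ and $x'_i\notin S$. Then $z_a\ge z_a'$ on $S$ and $z_a\le z'_a$ off $S$. Taking expectations in (a) gives $\theta(S)\le\theta'(S)$, a contradiction. ∎

**Lemma 2.** *Let $m\ge2$ and let $\upsilon$ be smooth.*

*(a) $D$ has a Lipschitz derivative on $[0,1]^m$. Hence there is $M$ such that, for all $\pi,\pi'$ and every random cost vector $C$,*
$$d(D(\pi),D(\pi'))\le M\|\pi-\pi'\|_1,\qquad d\big(\mathbb ED(C),D(\mathbb EC)\big)\le M\sum_a\operatorname{Var}(C_a).\tag{3}$$

*(b) On $(0,1)^m$, all demands are positive and the matrix $(\partial_jD_a)_{a,j\ge1}$ is invertible.*

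*(c) There is $\pi^0\in(0,1)^m$ near which $D$ is smooth and at which $\partial_1D$ and $\partial_1^2D$ are linearly independent.*

*Proof.* (a) For $a\ge1$, let $F_a(s;y)$ be the integral of the density over $\{\xi_j\le y_j\text{ for all }j\ne a\}$, with $\xi_a=s$ held fixed. This function is smooth, and
$$D_a(\pi)=\int_{\pi_a}^1F_a\Big(s;\big(\min\{1,s-\pi_a+\pi_j\}\big)_{j\ne a}\Big)\,ds.$$
The integrand is Lipschitz. For each $\pi$, it is continuously differentiable near $\pi$ for all but finitely many $s$. Leibniz's rule and dominated convergence show that $D$ is continuously differentiable.

The cube is a finite union of closed polytopes, on each of which the ordering of the $\pi_j$ is fixed. Splitting the integral at the points $s=1+\pi_a-\pi_j$ shows that $D$ is smooth on each polytope. Its derivative is therefore Lipschitz on the cube. Taylor's theorem gives (3).

(b) Positivity follows from positivity of the density. The off-diagonal entries of the matrix are nonnegative. Column $j$ sums to $-\partial_jD_0=-F_j(\pi_j;\pi_{-j})<0$. So the matrix is strictly diagonally dominant.

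(c) Fix distinct $\pi_2,\dots,\pi_m\in(0,1)$ and let $\gamma(s)=D(s,\pi_2,\dots,\pi_m)$. As $\varepsilon\to0$, the increment $\gamma_0(1)-\gamma_0(1-\varepsilon)$ is of exact order $\varepsilon$. The increment $\gamma_2(1)-\gamma_2(1-\varepsilon)$ is $O(\varepsilon^2)$, because a type who switches from action $1$ to action $2$ has $\xi_1\ge1-\varepsilon$ and $0\le\xi_2-\pi_2\le\varepsilon$.

If $\gamma$ lay on a line, $\gamma_2$ would therefore be constant. But $\gamma_2(1)>\gamma_2(0)$, since the density is positive. So $\gamma$ does not lie on a line.

The curve $\gamma$ is continuously differentiable with $\gamma'\ne0$, and it is smooth away from $\pi_2,\dots,\pi_m$. If $\gamma''$ were parallel to $\gamma'$ at all other points of $(0,1)$, the unit tangent would be constant. Hence they are independent at one such point, which we take as $\pi^0_1$. The coordinates of $\pi^0$ are distinct, so $D$ is smooth near it. ∎

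Put $\theta^0=D(\pi^0)$ and $Q_\eta=\pi^0+[-\eta,\eta]^m$.

**Lemma 3.** *In the setting of Lemma 2, there are $\eta,\kappa,r>0$ and $\beta\in(0,\eta/2]$ such that $Q_\eta\subset(0,1)^m$ and the following hold.*

*(a) If $\pi^*\in Q_\eta$ and the random vector $C\in Q_\eta$ differs from $\pi^*$ only in its first coordinate, then*
$$d\big(\mathbb ED(C),D(\pi^*)\big)\ge\kappa\,\mathbb E(C_1-\pi_1^*)^2.$$

*(b) Every $\theta\in\Delta$ with $d(\theta,\theta^0)\le r$ is interior. For each such $\theta$ and each random variable $\varphi\in[0,1]$, some $\pi\in Q_{\eta/2}$ satisfies $\mathbb ED(\pi+\beta\varphi e_1)=\theta$.*

*Proof.* (a) Let $\lambda(\pi^*)$ be the component of $\partial_1^2D(\pi^*)$ orthogonal to $\partial_1D(\pi^*)$, scaled to Euclidean length $1/2$. By Lemma 2(c) and continuity, there are $\eta,\kappa>0$ with $\lambda(\pi^*)\cdot\partial_1^2D(\pi)\ge2\kappa$ for all $\pi,\pi^*\in Q_\eta$. Taylor's theorem gives
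$$\lambda(\pi^*)\cdot\big(D(C)-D(\pi^*)\big)\ge\kappa(C_1-\pi^*_1)^2.$$
Take expectations and use $\lambda\cdot(\theta-\theta')\le d(\theta,\theta')$.

(b) By Lemma 2(b) and the inverse function theorem, for small $r$ there is a continuous right inverse $D^{-1}$ from $\{y:\sum_ay_a=1,\ d(y,\theta^0)\le2r\}$ into $Q_{\eta/2}$. All points of this ball are positive. Let $\beta=\min\{\eta/2,r/M\}$. By (3),
$$\pi\mapsto D^{-1}\big(\theta+D(\pi)-\mathbb ED(\pi+\beta\varphi e_1)\big)$$
is a well-defined continuous map of $Q_{\eta/2}$ into itself. Brouwer's theorem gives a fixed point, which solves the equation. ∎

### Proof of Proposition 1

Apply Lemma 3(b) to $\varphi_f(x)$ with $x\sim p_\theta$, and let $\pi$ be the resulting vector. Consider the game
$$c_1=\pi_1+\beta f,\qquad c_a\equiv\pi_a\quad(a\ge2).$$
Perceived costs are $\pi+\beta\varphi_f(x)e_1$, so $\theta$ is a CoSESI of this game.

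Let $\theta^*$ be its NE and put $s^*=\theta_1^*$. Then $|s^*-\theta_1|\le d(\theta,\theta^*)\le R(G,p)$. The NE costs are $\pi+\beta f(s^*)e_1\in Q_\eta$, so Lemma 3(a) gives
$$R(G,p)\ge d(\theta,\theta^*)\ge\kappa\beta^2\,\mathbb E_\theta\big(\varphi_f-f(s^*)\big)^2.$$
Take $B=1/(\kappa\beta^2)$. ∎

### Proof of Theorem 1

We first isolate the statistical step. Given $\theta^0\in\Delta$, put $s_0=\theta^0_1$ and
$$\theta(s)=\theta^0+(s-s_0)(e_1-e_0).$$
Suppose $\theta(s)$ is interior for $|s-s_0|\le r$, and let $J$ be the maximum of $1/\theta_0(s)+1/\theta_1(s)$ on this range. Write $\mathbb E_s$ for expectation under $p^0_{\theta(s)}$. Let $f_\ell$ equal $0$ below $s_0-\ell$, equal $1$ above $s_0+\ell$, and be linear in between.

**Lemma 4.** *Let $\varphi$ be a real function of the sample.*

*(a) If $\operatorname{Var}_s\varphi\le V$ whenever $|s-s_0|\le r$, then $\mathbb E_{s_0+\ell}\varphi-\mathbb E_{s_0-\ell}\varphi\le2\ell\sqrt{nJV}$ for $0<\ell\le r$.*

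*(b) Let $f=f_{r/(2n)}$. Suppose that whenever $|s-s_0|\le r$, there is $s^*$ with $|s^*-s|\le\delta$ and $\mathbb E_s(\varphi-f(s^*))^2\le B\delta$. Then $\delta\ge k_0n^{-1/3}$, where $k_0>0$ depends only on $r$, $J$ and $B$.*

*Proof.* (a) The derivative of $\mathbb E_s\varphi$ is the covariance of $\varphi$ with the score $nz_1/\theta_1(s)-nz_0/\theta_0(s)$. The score has variance at most $nJ$. Apply the Cauchy–Schwarz inequality and integrate.

(b) We may assume $\delta\le\min\{r/2,1/(16B)\}$. Put $\ell=\delta+r/(2n)\le r$. At $s=s_0-\ell$ we have $f(s^*)=0$, so $\mathbb E_s\varphi\le\sqrt{B\delta}\le1/4$. At $s=s_0+\ell$ we have $f(s^*)=1$, so $\mathbb E_s\varphi\ge3/4$.

Part (a) with $V=B\delta$ yields $\ell^2\delta\ge1/(16JBn)$. Since $\ell\le2\max\{\delta,1/n\}$, either $\delta^3\ge1/(64JBn)$ or $\delta\ge n/(64JB)$. Each implies the claim. ∎

**Part 1.** Let $\delta=R(G,p^0)$. Proposition 1 and Lemma 4(b) give $\delta\ge k_0n^{-1/3}$.

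Let $b=b(G)$. It is positive, because every sample has positive probability at every interior $\theta$. If $2b>r$, then $1/(nb^2)\le4r^{-2}n^{-1/3}$, and the second bound follows from the first.

Otherwise take $f=f_{2b}$, which is $1/(4b)$-Lipschitz. Then $|\mathbb E_s\varphi_f-f(s)|\le1/4$, so the means of $\varphi_f$ at $s_0\pm2b$ differ by at least $1/2$. Proposition 1 gives $\operatorname{Var}_s\varphi_f\le B\delta$. Lemma 4(a) now yields $1/2\le4b\sqrt{nJB\delta}$, that is, $\delta\ge1/(64JBnb^2)$.

**Part 2.** Fix a game and a CoSESI $\theta$, and put $\bar\pi=\mathbb E_\theta C(x)$. Recall that $v=h^3$.

*Step 1: Agents nearly agree.* For $a\ge1$,
$$C_a(x)=c_a(0)+\int\mathbb P_U\big((1-h)z_a+hU_a>t\big)\,dc_a(t).$$
The density of $U_a$ is at most $m$, and the measure $dc_a$ has mass at most $1$. So $C_a$ is an $(m/h)$-Lipschitz function of $z_a$. By (1), $\operatorname{Var}_\theta C_a\le m^2h\theta_a$. By (3), $d(\theta,D(\bar\pi))\le Mm^2h$.

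*Step 2: Average costs are nearly right.* Let $\hat\theta=(1-h)z+hU$. Then $|\hat\theta_a-z_a|\le h$, and Chebyshev's inequality gives $\mathbb P_\theta(|z_a-\theta_a|>h)\le h\theta_a$. So $\hat\theta_a$ lies in $N_a=[\theta_a-2h,\theta_a+2h]\cap[0,1]$ with probability at least $1-h\theta_a$.

Since $\bar\pi_a=\mathbb E\,c_a(\hat\theta_a)$ and $c_a(N_a)$ is an interval, some $s_a\in N_a$ satisfies $|\bar\pi_a-c_a(s_a)|\le h\theta_a$. Together with Step 1 and (3), this gives
$$d\big(\theta,D(c(s))\big)\le M(m^2+1)h.$$

*Step 3: Comparison with NE.* By Lemma 1(b),
$$d(\theta,\theta^*)\le\sum_{a\ge1}|\theta_a-s_a|+\sum_{a\ge1}|s_a-D_a(c(s))|\le4mh+2M(m^2+1)h.$$

**Part 3 and the single game.** Let $E_n$ be the finite set of values that the $n$-sample estimate of $\theta_1$ can take. Near $\pi^0$, the function $D_1$ is continuous and strictly decreasing in $\pi_1$. So there is $\pi^*\in Q_{\eta/2}$ such that $s^*=D_1(\pi^*)$ lies in no $E_n$. Choose $d_n$ strictly decreasing to $0$ with $d_n\le\operatorname{dist}(s^*,E_n)$.

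For continuous nondecreasing $\omega:[0,1]\to[0,\eta/2]$ with $\omega(0)=0$, consider the game
$$c_1(t)=\pi_1^*+\operatorname{sgn}(t-s^*)\,\omega(|t-s^*|),\qquad c_a\equiv\pi^*_a\quad(a\ge2).$$
Its NE is $D(\pi^*)$. Every sample of size $n$ gives $|C_1(x)-\pi^*_1|\ge\omega(d_n)$. By Lemma 3(a), every CoSESI under every structure is at distance at least $\kappa\,\omega(d_n)^2$ from NE.

For a single $n$, choose $\omega(d_n)=\eta/2$. For a sequence $\varepsilon_n\to0$, set
$$\omega(d_n)=\min\Big\{\frac\eta2,\ \sup_{j\ge n}\sqrt{\varepsilon_j/\kappa}\Big\},$$
interpolate linearly, and keep $\omega$ constant beyond $d_1$. Then $\kappa\,\omega(d_n)^2\ge\varepsilon_n$ for all large $n$. ∎

### Proof of Theorem 2

Let $H_\theta=\mathbb E_\theta G_x$ be the average belief. A CoSESI solves $1-\theta=\int c\,dH_\theta$, and the NE $s$ solves $c(s)=1-s$.

**Lemma 5.** *If a game has CoSESI $\theta$ and NE $s$, then*
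$$s-\theta\le s\,H_\theta\big((s,1]\big)\ \text{ if }s>\theta,\qquad\theta-s\le(1-s)\,H_\theta\big([0,s)\big)\ \text{ if }s<\theta.\tag{4}$$
*Conversely, if $\theta\ne s$ satisfy the applicable inequality strictly, then $R(G,p)\ge|s-\theta|$.*

*Proof.* Monotonicity gives $(1-s)\mathbf 1_{[s,1]}\le c\le1-s+s\mathbf 1_{(s,1]}$. Integrating against $H_\theta$ proves (4).

For the converse, use
$$c(t)=1-s+\alpha s\min\Big\{1,\frac{(t-s)_+}{\varepsilon}\Big\}\quad\text{if }s>\theta,$$
$$c(t)=(1-s)\Big(1-\alpha\min\Big\{1,\frac{(s-t)_+}{\varepsilon}\Big\}\Big)\quad\text{if }s<\theta.$$
In both cases the NE is $s$. For small $\varepsilon$, the strict inequality provides $\alpha\in(0,1)$ with $\int c\,dH_\theta=1-\theta$. ∎

**Lemma 6.** *Let $n\ge2$, $\theta,w\in(0,1)$ and $y\in\{0,\frac1n,\dots,1\}$. Suppose $\mu=(\theta-wy)/(1-w)\in(0,1)$ and*
$$\frac w{1-w}(y-\theta)^2+\frac1{4n^2}<v\,\theta(1-\theta).\tag{5}$$
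*Then $p^\rho$ can be modified on an arbitrarily small neighborhood of $\theta$ so that it remains an exchangeable information structure with pairwise correlations $\rho$, and $\mathbb P_\theta(z=y)\ge(1-v)w$.*

*Proof.* Let $z=y$ with probability $w$. Otherwise let $z$ be an unbiased random rounding of $\mu$ to the adjacent multiples of $1/n$. This law has mean $\theta$, and its variance is at most the left side of (5). Write the variance as $u\theta(1-\theta)$, so that $u<v$.

Mix in the law on $\{0,1\}$ with mean $\theta$, with weight $(v-u)/(1-u)\le v$. The variance becomes exactly $v\theta(1-\theta)$. Given $z$, draw $x$ uniformly among the samples with that frequency. This law is exchangeable with marginals $\theta$, and the variance of $z$ forces its pairwise correlations to equal $\rho$.

With $y$ and $w$ fixed, the construction is valid and continuous near $\theta$. Blend it with $p^\rho$ using a continuous weight that equals $1$ at $\theta$ and $0$ outside a small neighborhood. Blending preserves marginals and covariances. ∎

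**Part 1, MLE.** Suppose $\delta=s-\theta>0$ and put $V=v\theta(1-\theta)$. By (4) and Cantelli's inequality,
$$\delta\le(\theta+\delta)\frac{V}{V+\delta^2}.$$
This rearranges to $\delta^3\le\theta V=v\theta^2(1-\theta)\le4v/27$. The case $s<\theta$ is symmetric.

**Part 1, triangular inference.** The Cauchy–Schwarz inequality gives $u^2/s+(1-u)^2/(1-s)\ge1$. It follows that, for all real $u$,
$$T_s(u)\le\frac{u^2}s,\qquad1-T_s(u)\le\frac{(1-u)^2}{1-s}.\tag{6}$$
Suppose the NE satisfies $s>\theta+h$. By (4), (2), (6) and $v=16h^3$,
$$1-\frac\theta s\ \le\ H_\theta\big((\theta+h,1]\big)\ \le\ \frac{\operatorname{Var}_\theta z}{4h^2(\theta+h)}\ \le\ 4\theta(1-\theta)\,\frac h{\theta+h}.$$
If $\theta>0$, the left side exceeds $h/(\theta+h)$, a contradiction. If $\theta=0$, the display reads $1\le0$. The case $s<\theta-h$ follows in the same way from the second inequality in (6), with $1-\theta$ in place of $\theta$.

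**Part 2.** Fix $\varepsilon\in(0,1)$ and let $v\to0$, recalling that $1/n\le v$. In both constructions below, $w\to0$ and the left side of (5) is $(1-\varepsilon+o(1))$ times the right side. So Lemma 6 applies.

*MLE.* Let $\theta=2/3$, $\delta=(1-\varepsilon)(4v/27)^{1/3}$ and $s=\theta+\delta$. Let $y$ be the first multiple of $1/n$ above $s$, and let $w=(1-\varepsilon)\,2v/(9\delta^2)$. For small $v$,
$$s\,H_\theta\big((s,1]\big)\ge\tfrac23(1-v)w=\frac{(1-v)\,\delta}{(1-\varepsilon)^2}>\delta.$$
Lemma 5 gives $R(\mathrm{MLE},p)\ge\delta$.

*All procedures.* Let $\delta=(1-\varepsilon)(v/16)^{1/3}$ and $\theta_\pm=\frac12\pm\delta$. Let $y$ be a multiple of $1/n$ nearest to $\frac12$, and let $w=(1-\varepsilon)v/(4\delta^2)$. Apply Lemma 6 at both $\theta_-$ and $\theta_+$ to obtain $p'$.

Given $G$, let $\bar G$ be the average of $G_x$ over the samples with $z=y$. By exchangeability, $H_{\theta_\pm}\ge(1-v)w\,\bar G$. Choose $s$ within $v$ of $\frac12$ that is not an atom of $\bar G$. If $\bar G((s,1])\ge\frac12$, then for small $v$,
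$$s\,H_{\theta_-}\big((s,1]\big)\ge\big(\tfrac12-v\big)(1-v)\frac w2=\frac{(1-o(1))\,\delta}{(1-\varepsilon)^2}>\delta+v\ge s-\theta_-.$$
Otherwise $\bar G([0,s))\ge\frac12$, and the same computation applies at $\theta_+$. Lemma 5 gives $R(G,p')\ge\delta-v$, uniformly in $G$. Letting $\varepsilon\to0$ slowly proves part 2.

**Part 3.** Under MLE, (4) and Hoeffding's inequality show that $\delta=|s-\theta|$ satisfies $\delta\le e^{-2n\delta^2}$. For $n\ge55$ this implies $\delta\le\frac12\sqrt{\log n/n}$.

For the lower bound, let $\delta=\frac{1-\varepsilon}2\sqrt{\log n/n}$ and $\theta_\pm=\frac12\pm\delta$. By Chebyshev's inequality, at least three quarters of all samples have $|nz-n/2|\le\sqrt n$. Therefore
$$W:=\sum_x\min\{p^0_{\theta_-}(x),p^0_{\theta_+}(x)\}\ \ge\ \frac34(1-4\delta^2)^{n/2}\Big(\frac{1-2\delta}{1+2\delta}\Big)^{\sqrt n}=n^{-(1-\varepsilon)^2/2-o(1)}.$$
In particular $W/\delta\to\infty$.

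Let $\bar G$ be the average of the $G_x$ with weights proportional to these minima, so that $H_{\theta_\pm}\ge W\bar G$. Choose a non-atom $s$ of $\bar G$ within $1/n$ of $\frac12$. As in part 2, one of the inequalities in (4) is strict for large $n$. Hence $R(G,p^0)\ge\delta-1/n$ for every $G$. Let $\varepsilon\to0$. ∎

*The figures in Section 4.* Under $p^\rho$, (4) gives $\delta\le\rho+e^{-2n\delta^2}$ for MLE. For the second figure, take $\rho=0.01$, $\theta=2/3$, $s=\theta+0.11$, $w=0.15$, and $y$ the first multiple of $1/n$ above $s$. For large $n$, (5) holds and $s(1-v)w>0.115$. So Lemmas 5 and 6 give distortion at least $0.11$.

### Proof of Corollary 1

Theorem 1.2 gives the upper bound. For the lower bound, extend $p'$ from Theorem 2 to $m+1$ actions. Draw the indicators of action $1$ from $p'_{\theta_1}$. Fill the other positions independently from $\theta$ conditioned on not being action $1$. This structure is continuous and has the right marginals. For $a\ne1$ and $\theta_1<1$, its covariances are
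$$\frac{\rho\,\theta_1\theta_a^2}{1-\theta_1}\le\rho\,\theta_a(1-\theta_a),$$
so it belongs to $\mathcal P_{n,\rho}$. In games with $c_a\equiv1$ for all $a\ge2$, almost no type takes those actions. These games reduce to two-action games under $p'$, and Theorem 2.2 applies. ∎

### Proof of Theorem 3

*Step 1: The construction.* In the notation of Lemma 4, take $\theta^0=(\frac13,\frac13,\frac13)$, $r=\frac18$ and $f=f_{r/(2n)}$. The game $c^n$ is $c_1=\frac14+\frac12f$ and $c_2\equiv\frac12$. Let $\beta=1/20$. A distribution in $\mathcal V$ has three components. In the first two, $w\in[0,1]$, and $y$ is uniform on $[\frac18,\frac14]$ and independent of $w$.

- *Group I* has types $(\frac14+\frac w2,\ y)$. The density of $w$ is $\beta g(w)$, where either $g\equiv1$ or $g(w)=1+w-\tau$ for some $\tau\in[0,1]$. Action $2$ is strictly dominated.
- *Group II* has types $(\frac14+\frac w2+y,\ \frac12+y)$. The density of $w$ is $\beta$. Action $0$ is strictly dominated.
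- The remaining agents are *loyal* to actions $0$, $1$ or $2$, in arbitrary proportions. Their types are uniform on $[0,\frac18]^2$, $[\frac78,1]\times[0,\frac18]$ and $[0,\frac18]\times[\frac78,1]$, respectively. Each has a strictly dominant action.

When action $1$ costs $\frac14+\frac t2$, a member of either group prefers it exactly when $w>t$. We call $t$ the cutoff.

*Step 2: The upper bound.* For $t\in[0,1]$, demand is a polynomial in $t$ of degree at most two, with coefficients bounded over $\mathcal V$. So (3) holds on the range of the costs, with one constant for all of $\mathcal V$. The proof of Theorem 1.2 uses only this and Lemma 1, so it proves part 2.

*Step 3: Two populations with the same steady state.* Fix a decision rule. Let $\delta$ be the supremum, over $\mathcal V$, of the distance between a steady state and the NE. Fix $\theta=\theta(s)$ with $|s-\frac13|\le r$.

The two groups have total mass at most $\frac18$, and every coordinate of $\theta$ exceeds $\frac18$. So for each $g$ we can choose the loyal masses to make $\theta$ a steady state. Do this first for $g\equiv1$. Call the result $\upsilon$, its NE $\theta^*$, and put $\tau=f(\theta_1^*)$. Do it again for $g(w)=1+w-\tau$. Call the result $\upsilon'$, its NE $\theta'$, and put $\tau'=f(\theta'_1)$. Both NEs are within $\delta$ of $\theta$.

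Let $\sigma(w,x)$ be the probability, averaged over $y$, that a member of Group I takes action $1$. Define
$$\Gamma(x)=\int_0^1(w-\tau)\big(\mathbf 1_{w>\tau}-\sigma(w,x)\big)\,dw.$$

Group I never takes action $2$, so the mass loyal to action $2$ is the same in $\upsilon$ and $\upsilon'$. Hence
$$\beta|\tau'-\tau|=|\theta'_2-\theta^*_2|\le2\delta.$$
The mass loyal to action $1$ changes by $-\beta\int_0^1(w-\tau)\,\mathbb E_s\sigma(w,x)\,dw$. So under $\upsilon'$, the demand for action $1$ at cutoff $\tau$ is $\theta^*_1+\beta\,\mathbb E_s\Gamma$. The total density of $w$ is at most $3\beta$, so moving the cutoff to $\tau'$ changes this demand by at most $6\delta$. Since $|\theta'_1-\theta_1^*|\le2\delta$, we obtain
$$\beta\,\mathbb E_s\Gamma\le8\delta.$$

*Step 4: Agreement.* Let $\varphi(x)=\int_0^1(1-\sigma(w,x))\,dw$. This statistic does not depend on $s$. We have $\varphi-\tau=A_+-A_-$, where
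$$A_+=\int_\tau^1(1-\sigma)\,dw,\qquad A_-=\int_0^\tau\sigma\,dw.$$
A function from $[0,\infty)$ to $[0,1]$ with integral $A$ has first moment at least $A^2/2$. Thus
$$\Gamma\ge\tfrac12(A_+^2+A_-^2)\ge\tfrac12(\varphi-\tau)^2.$$
By Step 3, $\mathbb E_s\big(\varphi-f(\theta^*_1)\big)^2\le320\,\delta$, and $|\theta^*_1-s|\le\delta$. Lemma 4(b) with $B=320$ proves part 1. ∎
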